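# Entropy and the Stability of Takens' Embedding of Long Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yap, Eftekhari, Wakin and Rozell gave a soft-rank condition under which a delay-coordinate map preserves distances between trajectories. Exponential separation of orbits defeats this condition. We show that for invertible $C^\infty$ systems and long delay vectors, entropy governs stability once a short margin at each end of the window is discounted. When distances between states saturate at a small scale, $m\ge80\delta^{-2}H_{\rm top}$ random filters preserve squared distances to within $1\pm\delta$ on all trajectories without short returns. On most trajectories of any ergodic measure of entropy $H>0$, the best conditioning of $m$ smooth measurement functions is $e^{H/m}$, up to a factor $O(\sqrt{1+H/m})$. For Euclidean distances we give a lower bound and, under a decorrelation hypothesis, an upper bound. These conditioning bounds do not depend on the dimension.

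## I. Introduction

Many experiments record only a few scalar signals from a system with many degrees of freedom. Takens' theorem [1], extended to fractal attractors by Sauer et al. [2], explains why this can be enough.

Suppose the states lie in a compact invariant set $\mathcal A\subset\mathbb R^N$, and let $\phi$ advance the system by the sampling time $T_s$. Write $x_k=\phi^{-k}(x)$. A measurement function $h$ with values in $\mathbb R^m$ defines the *delay-coordinate map*
$$F(x)=[h(x_0),h(x_1),\dots,h(x_{M-1})]\in\mathbb R^{mM}.$$
Generically, $F$ is one-to-one once $M$ exceeds twice the dimension of $\mathcal A$, even for $m=1$.

Injectivity gives no protection against noise. Casdagli et al. [3] used scaling arguments to identify two ways in which a reconstruction degrades. Closely spaced samples repeat one another (*redundancy*), while chaos makes widely spaced samples uninformative about one another (*irrelevance*).

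Compressed sensing suggests asking for a *stable* embedding, one that approximately preserves distances [4], [5]. Following work on linear systems [6], Yap et al. [7] compared $F(x)$ with the trajectory vector $[x_0,\dots,x_{M-1}]$. They announced that a random linear $h$ gives a near-isometry if the soft-rank of every matrix with rows $x_k-y_k$ is sufficiently large compared with the dimension. Eftekhari et al. [8] proved a theorem of this kind that also allows nonlinear $h$. Both papers point out the difficulty with chaotic systems. When the rows grow exponentially, the soft-rank stays bounded however large $M$ becomes.

Later work treats almost sure injectivity [9] and nonuniformly sampled linear systems [10]. Topel [11] proposes ranking observables by entropy, under an ordering assumption on Lyapunov spectra. Comparisons of entropy with channel capacity are classical in sliding-block coding [12], where the goal is a small probability of error. None of these works bounds the bi-Lipschitz conditioning of a delay map in terms of entropy.

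In this paper, we replace the soft-rank by entropy for invertible $C^\infty$ systems. Our bounds discount a margin at the ends of the window, which can be an arbitrarily small fraction of it. They also exclude nearly periodic trajectories, or a set of small measure. Section III shows that neither kind of restriction can simply be dropped. For distances that saturate at a small scale, we obtain near-isometries from random filters and determine the exact exponential rate of the best possible conditioning. For Euclidean distances, and under additional statistical hypotheses, we bound the joint cost of redundancy and irrelevance from both sides.

## II. Main Results

Throughout, $\phi$ is a $C^\infty$ diffeomorphism between neighborhoods of a compact set $\mathcal A=\phi(\mathcal A)$. We do not assume that $\mathcal A$ is a manifold. We write $H_{\rm top}$ for the topological entropy on $\mathcal A$, and $H_\mu$ for the Kolmogorov–Sinai entropy of an ergodic probability measure $\mu$ on $\mathcal A$. Both are measured in nats per sample.

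A metric $d$ on states gives the trajectory distances
$$D_{[i,j)}(x,y)^2=\sum_{i\le k<j}d(x_k,y_k)^2 .$$

**Definition II.1.** The map $F$ has *conditioning $K$ on $X\subset\mathcal A$ with margin $b$* if, for some $\lambda>0$ and all $x,y\in X$,
$$\lambda D_{[b,M-b)}(x,y)\le\|F(x)-F(y)\|\le K\lambda D_{[-b,M+b)}(x,y).\tag{1}$$

With the Euclidean metric and $b=0$, this is the notion of [7]. There is no additive error, so (1) controls arbitrarily close pairs. In particular, suppose we observe $F(x)+w$ with $x\in X$. Any $\hat x\in X$ that fits the data at least as well as $x$ satisfies $D_{[b,M-b)}(x,\hat x)\le2\|w\|/\lambda$.

Besides the Euclidean metric, we use the metric induced by localized basis functions. Fix a smooth radial $\psi\ge0$ supported in $\{|z|<1/2\}$, with $\int\psi^2=1$. For a resolution $0<\eta\le1$, set
$$\psi_x(z)=\eta^{-N/2}\psi((z-x)/\eta),\qquad d_\eta(x,y)=\|\psi_x-\psi_y\|_{L^2}.$$
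For $|x-y|\ll\eta$, this metric is asymptotically proportional to $|x-y|$. It equals $\sqrt2$ when $|x-y|\ge\eta$, and always
$$c_\psi\min(|x-y|/\eta,1)\le d_\eta(x,y)\le\sqrt2 .\tag{2}$$
Stability for $d_\eta$ thus asks that small separations be reproduced and that large ones remain visible.

Our measurement functions are a nonlinear version of the random filters of [13]. Let $G_0,\dots,G_{n-1}:\mathbb R^N\to\mathbb R^m$ have independent coordinates, each of the form $\int\psi_x\,dW$ with $W$ white noise. Define the smooth function
$$h_{\rm rand}(x)=\frac1{\sqrt{mn}}\sum_{j=0}^{n-1}G_j(x_j).\tag{3}$$
Say that $x$ has *no short returns before time $\ell$* if $|x_i-x_j|\ge\eta$ whenever $0\le i<j<\ell$ and $j-i<n$. This is a quantitative form of the exclusion of short periodic orbits in [2], [7].

**Theorem II.1.** *Let $0<\delta<1$, $d=d_\eta$ and $h=h_{\rm rand}$. Consider the inequalities*
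$$(1-\delta)D_{[n,M)}(x,y)^2\le\|F(x)-F(y)\|^2\le(1+\delta)D_{[0,M+n)}(x,y)^2.\tag{4}$$

*(a) Suppose $m\ge80\delta^{-2}H_{\rm top}$. There is $\beta>0$ such that the following holds for any choice of $\eta=\eta_n\in[e^{-\beta n},1]$. With probability tending to one as $n\to\infty$, (4) holds for all $M\in\{2n,3n,\dots\}$ and all $x,y\in\mathcal A$ with no short returns before time $M+n$.*

*(b) Suppose $H_\mu>0$ and $m\ge80\delta^{-2}H_\mu$. Fix a sufficiently small $\beta>0$ and any integer $L\ge2$. Put $n=\lceil\beta^{-1}\log(1/\eta)\rceil$ and $M=Ln$. There are sets $X_\eta$ with $\mu(X_\eta)\to1$ such that, with probability tending to one as $\eta\to0$, (4) holds for all $x,y\in X_\eta$.*

All proofs for this section are in the Appendix. Theorem II.1 is a dynamical Johnson–Lindenstrauss lemma, with entropy in place of the logarithm of the number of points. The dimension and the Lyapunov exponents affect only $\beta$ and how large $n$ must be.

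Two observations drive the proof. First, if each output difference is divided by its standard deviation, every $n$ consecutive outputs have soft-rank at least $n/2$, however fast the orbits separate. Second, the normalized chords are, at exponential scale, no more numerous than pairs of orbits.

Next we ask what the best measurement function can achieve. Let $K_{\rm fine}(\mu,m)$ be the infimum of the numbers $K$ with the following property. For every $0<\varepsilon<1/8$ and all sufficiently small $\eta$, some smooth $h$ and some $M$ give conditioning $K$ for $d_\eta$, on a set of measure at least $1-\varepsilon$, with an integer margin $1\le b\le\varepsilon M$. Define $K_{\rm Euc}(\mu,m)$ in the same way for the Euclidean metric.

**Theorem II.2.** *There are absolute constants $C,\delta_0>0$ such that, for every ergodic $\mu$ with $R:=H_\mu/m>0$,*
$$\frac{e^{R}}{9\sqrt{1+R}}\le K_{\rm fine}(\mu,m)\le Ce^{R}.\tag{5}$$
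*Moreover, if $K_{\rm fine}(\mu,m)<1+\delta$ with $0<\delta<\delta_0$, then $R\le C\delta\log(1/\delta)$.*

No hyperbolicity or mixing is assumed. The lower bounds hold for arbitrary maps into $\mathbb R^{mM}$, so the delay structure costs nothing in the exponent. Together with Theorem II.1(b), the last assertion shows that the optimal conditioning tends to 1 exactly when $H_\mu/m\to0$. For a fixed measure of positive entropy and fixed $m$, adding delays cannot make the embedding arbitrarily good.

Redundancy appears when we return to Euclidean distances. Normalize so that $\int x\,d\mu=0$ and $\int|x|^2d\mu=1$, and put
$$r(p)=\int\langle x,x_p\rangle\,d\mu,\qquad\rho^2=\int|x_1-x|^2d\mu=2(1-r(1)).$$
Let $N_\ell(\theta)$ be the least number of Euclidean $D_{[0,\ell)}$-balls of radius $\theta\sqrt\ell$ that cover a set of measure at least $1/2$. The entropy visible at accuracy $\theta$ is
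$$H_\mu(\theta)=\liminf_{\ell\to\infty}\ell^{-1}\log N_\ell(\theta).$$
It increases to $H_\mu$ as $\theta\to0$.

Finally, let $u(x)=n^{-1/2}[x_0,\dots,x_{n-1}]$ and $\hat u=u/|u|$. For even $q\ge2$, call $\mu$ *$(q,B)$-decorrelating* if the set on which
$$\max_{0\le k<2n}\ \sum_{0\le l<2n}\langle\hat u(x_k),\hat u(x_l)\rangle^q\le B\tag{6}$$
has measure tending to one as $n\to\infty$.

**Theorem II.3.** *Let $\mu$ be ergodic with $R=H_\mu/m>0$. For every $\theta>0$,*
$$K_{\rm Euc}(\mu,m)\ge\max\Big\{1,\ \frac{\theta\,(e^{H_\mu(\theta)/m}-1)}{132\,\rho}\Big\}.$$
*If $\mu$ is $(q,B)$-decorrelating, then $K_{\rm Euc}(\mu,m)\le C\sqrt q\,e^{CBR}$, with $C$ absolute.*

To verify (6), one can use the *exponential concentration inequality*
$$\int e^{\Phi-\int\Phi\,d\mu}\,d\mu\le \exp\Big(C_\mu\sum_i{\rm Lip}_i(\Phi)^2\Big)$$
for all separately Lipschitz functions $\Phi(x_0,\dots,x_{\ell-1})$. It holds for systems modeled by an aperiodic Young tower with exponential tails [14]. Mixing Axiom A attractors with their physical measures are examples.

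**Corollary II.1.** *Let $\mu$ be as in Theorem II.3 and satisfy this inequality. Then $\mu$ is $(q,B)$-decorrelating for every even $q\ge4$ and every $B>\sum_{p\in\mathbb Z}r(p)^q$. Suppose also that, for some $c_1>0$, we have $H_\mu(c_1)\ge c_1H_\mu$ and $|r(p)|\le(1+c_1\rho^2p^2)^{-1}$ for all $p$. Then, with constants depending only on $c_1$,*
$$c\Big(1+\frac{e^{cR}-1}{\rho}\Big)\le K_{\rm Euc}(\mu,m)\le C\Big(1+\frac{e^{CR}-1}{\rho}\Big).\tag{7}$$

The denominator in (7) is the cost of redundancy, and the exponential is the cost of irrelevance. For a flow with entropy $H_1$ per unit time, $R=H_1T_s/m$. For small $T_s$, we also have $\rho\approx\Omega T_s$, where $\Omega$ is the root-mean-square speed. Whenever the hypotheses hold uniformly in $T_s$, the conditioning therefore levels off at order $1+H_1/(m\Omega)$ as $T_s\to0$, and grows exponentially for $T_s\gg m/H_1$. We do not verify this uniformity for any particular flow.

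## III. Experiment

We illustrate the results on systems that can be analyzed by hand.

First consider any smooth differential equation with forcing of period 1, such as the Duffing oscillator. Include the phase $e^{2\pi it}$ in the state. Let $\mathcal A$ be any compact set invariant under the flow, with topological entropy $H_1$ per unit time. For almost every $T_s$ there is $c>0$ with $|e^{2\pi ipT_s}-1|\ge cp^{-2}$ for all $p\ge1$. With $\eta=cn^{-2}$, no state has a short return. So if $80H_1T_s\le\delta^2$, Theorem II.1(a) gives a *scalar* measurement function for which (4) holds on all of $\mathcal A$, whatever its dimension.

The next example shows the role of the margin. Let $\mathcal A=S^1\times S^2$. Let $\phi^{-1}$ act by a Diophantine rotation on the circle and by $\zeta\mapsto\Lambda\zeta$, $\Lambda>1$, on the Riemann sphere. The entropy is zero, so Theorem II.1(a) applies on all of $\mathcal A$ with $m=1$ and any $\delta$.

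**Lemma III.1.** *For this system and every $M$, the infimum soft-rank of [7] is at most $(1-\Lambda^{-2})^{-1}$. With margin zero, every smooth scalar $h$ has conditioning at least $\Lambda$ on $\mathcal A$, in either metric.*

*Proof.* Take a state $x$ with $\zeta=0$. A vector $e$ tangent to $S^2$ there is stretched by $\Lambda^k$ after $k$ steps. The soft-rank $\|G\|_F^2/\|G\|_2^2$ of a matrix $G$ is at most the sum of its squared row lengths divided by the largest of them. This gives the first claim.

For the second, choose $e\ne0$ so that the last coordinate of $DF(x)e$ vanishes. All the other coordinates occur in $DF(\phi x)D\phi(x)e$. The trajectory of the tangent vector $D\phi(x)e$ is shorter than that of $e$ by the factor $\Lambda$. The infinitesimal form of (1) gives $K\ge\Lambda$. ∎

Some restriction on recurrence is needed as well. Three fixed points are equidistant in $d_\eta$ for small $\eta$. Among three real numbers, the largest distance is at least twice the smallest. A scalar $h$ therefore has $K\ge2\sqrt{(M-2b)/(M+2b)}$ on these points, even when the entropy is zero.

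## IV. Conclusion

Away from the ends of a long window, and on most trajectories of a measure of positive entropy, the best fine-scale conditioning of a delay map grows as $e^{H_\mu/m}$ up to a square-root factor.

Our results are asymptotic in the filter length. They concern measurement functions with memory, and do not assert that a generic instantaneous sensor performs as well. Two gaps also remain. One is the factor $\sqrt{1+R}$ in (5). The other is the number of channels needed for conditioning $1+\delta$, which we place only between orders $H_\mu/(\delta\log(1/\delta))$ and $H_\mu/\delta^2$.

## Appendix

Write $T=\phi^{-1}$ and $J(a)=a-1-\log a$. Let
$$U_\ell(x,\varepsilon)=\{y\in\mathcal A:|x_k-y_k|\le\varepsilon\text{ for }0\le k<\ell\}.$$
An *$\ell$-cell of size $\varepsilon$* is a set $P\subset\mathcal A$ with $P\subset U_\ell(x,\varepsilon)$ for all $x\in P$. Constants in $O(\cdot)$ may depend on the system and on fixed parameters, but never on $n$ or $\eta$.

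### A. Tools

We use the Birkhoff and Shannon–McMillan–Breiman theorems, together with the following results.

**(Y)** (Yomdin [15], Gromov [16]; this form is established in the proof of asymptotic entropy expansiveness in [17].) Let $S$ be a $C^\infty$ self-map of a flat $D$-dimensional torus, and let $\gamma>0$. There are $\varepsilon_0,C>0$ such that every set $\{z':{\rm dist}(S^kz',S^kz)\le\varepsilon_0\text{ for }0\le k<\ell\}$ is covered by the images of at most $Ce^{\gamma\ell}$ maps $\sigma$ on $[0,1]^D$, with $S^k\circ\sigma$ being 1-Lipschitz for all $0\le k<\ell$.

**(BK)** (Brin–Katok [18].) Let $H_\mu>0$ and $\gamma>0$. For every sufficiently small $\varepsilon$ and almost every $x$, all large $\ell$ satisfy
$$e^{-\ell(H_\mu+\gamma)}\le\mu(U_\ell(x,\varepsilon))\le e^{-\ell(H_\mu-\gamma)}.$$

Taking maximal separated sets gives the first half of the next statement. The second half follows from the definition of topological entropy.

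**(Cov)** For any $\varepsilon,\gamma>0$, a set of measure tending to one can be covered by $e^{\ell(H_\mu+\gamma)}$ $\ell$-cells of size $\varepsilon$. For large $\ell$, all of $\mathcal A$ can be covered by $e^{\ell(H_{\rm top}+\gamma)}$ such cells.

**(K)** (Krieger [19].) An ergodic invertible system with entropy less than $\log k$ has a generating partition with at most $k$ atoms.

**(Al)** (Alon [20].) Fix a sufficiently small $\delta>0$. For large $p$, any $p$ Euclidean points whose mutual distances agree to within a factor $1+\delta$ span dimension at least $c\log p/(\delta^2\log(1/\delta))$, with $c$ absolute.

We also need a standard Gaussian estimate.

**Lemma A.1.** *Let $\xi_0,\dots,\xi_{n-1}\in\mathbb R^m$ be jointly Gaussian and centered. Suppose the $m$ coordinate sequences are independent, each with covariance $\Sigma/m$, where $\Sigma$ has unit diagonal and $\|\Sigma\|\le B$. Put $V=n^{-1}\sum_k|\xi_k|^2$. Then $\Pr(V\le a)$ for $0<a<1$, and $\Pr(V\ge a)$ for $a>1$, are at most $e^{-mnJ(a)/(2B)}$. The first bound persists if deterministic vectors are added to the $\xi_k$.*

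*Proof.* Let $p=mn/B$. Write $V=\sum\lambda_ig_i^2$, where the $g_i$ are independent standard Gaussians, $\sum\lambda_i=1$ and $0\le\lambda_i\le1/p$. Convexity in $\lambda_i$ gives, for $t<p/2$,
$$\log\mathbb Ee^{tV}=-\tfrac12\sum_i\log(1-2t\lambda_i)\le-\tfrac p2\log(1-2t/p).$$
Apply Markov's inequality with $t=\frac p2(1-1/a)$. The last assertion follows from Anderson's inequality [21]: translating a centered ball cannot increase its centered Gaussian measure. ∎

### B. Counting Chords

For $x\ne y$, define the *chord* $z(x,y)=(x,e,s)$ by $y=x+se$, $|e|=1$, $s>0$.

**Lemma A.2.** *For every $\gamma>0$ there are $\varepsilon,\beta_0>0$ with the following property. For large $n$ and any $3n$-cells $P,P'$ of size $\varepsilon$, the pairs $(x,y)\in P\times P'$ with $x\ne y$ split into at most $e^{\gamma n}$ classes. Within each class, $z(x_k,y_k)$ varies by at most $e^{-\beta_0n}$ for every $0\le k<3n$.*

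The first two steps below adapt the fact that tangent directions carry no entropy [22] and Bowen's argument for fiber entropy [23].

*Proof.* Let $Z$ be the compact set of $(x,e,s)\in\mathbb R^{2N+1}$ with $|e|=1$, $s\ge0$ and $x,x+se\in\mathcal A$. Put
$$v(x,e,s)=\frac{T(x+se)-T(x)}s,\qquad S(x,e,s)=\Big(Tx,\frac v{|v|},s|v|\Big),$$
with $v=DT(x)e$ at $s=0$. The function $v$ is smooth and nonzero near $Z$. Also $S(Z)\subset Z$ and $Sz(x,y)=z(x_1,y_1)$. By a cutoff, extend $S$ from a neighborhood of $Z$ to a smooth self-map of a large flat torus. Let $\gamma'=\gamma/12$, and take $\varepsilon_0$ from (Y) for $\gamma'$.

*Step 1.* The fibers of $\pi(x,e,s)=(x,x+se)$ are points or spheres. Choose $k_0$ linear functionals such that unit vectors giving them the same signs are within $\varepsilon_0/2$ of each other. On a spherical fiber, $S^k$ acts by normalizing a linear map. So the signs at times $0\le k<w$ are those of $k_0w$ linear functionals on $\mathbb R^N$, which have at most $(2k_0w+1)^N$ sign patterns. Fix $w$ so that this number is at most $e^{\gamma'w}$. Each fiber is then covered by at most $e^{\gamma'w}$ relatively open subsets of $Z$ whose images at times $0\le k<w$ have diameter below $\varepsilon_0$.

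*Step 2.* By compactness, the same sets cover all fibers over a neighborhood of the base point. Let $\varepsilon$ be smaller than a Lebesgue number of this cover of $\mathcal A\times\mathcal A$, taken in the maximum metric. At each time $0,w,2w,\dots$ below $3n$, the image of $P\times P'$ lies in one such neighborhood. Record which of the corresponding open sets contains the chord. This splits the pairs into $O(e^{3\gamma'n})$ groups, each of diameter at most $\varepsilon_0$ at all times below $3n$.

*Step 3.* By (Y), each group is covered by $O(e^{3\gamma'n})$ charts. Put $\beta_0=3\gamma'/(2N+1)$, and cut each chart's domain into $O(e^{3\gamma'n})$ cubes of diameter at most $e^{-\beta_0n}$. There are $O(e^{9\gamma'n})$ classes in all, which is at most $e^{\gamma n}$ for large $n$. ∎

Put $t=e^{-\beta_0n}$. The separations $s_i=|x_i-y_i|$ satisfy $s_{i+1}/s_i=|v(z(x_i,y_i))|$, and $\log|v|$ is Lipschitz on $Z$. Two pairs in one class therefore satisfy
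$$s_i'/s_i=\kappa\,e^{O(nt)}\qquad(0\le i<3n),\tag{8}$$
where $\kappa>0$ does not depend on $i$.

For $x\ne y$, define the local energies and normalized outputs
$$E_k=\frac1nD_{[k,k+n)}(x,y)^2,\qquad\xi_k=\frac{h(x_k)-h(y_k)}{\sqrt{E_k}}.$$

**Lemma A.3.** *Let $d=d_\eta$, with $\eta\in[e^{-\beta n},1]$ and $\beta\le\beta_0/(N+8)$. Let $h$ be $h_{\rm rand}$ plus a fixed smooth function on $\mathbb R^N$. With probability tending to one, each $\xi_k$, $0\le k<2n$, varies by $o(1)$ on every class, uniformly in $k$ and in the class.*

*Proof.* Write $d_\eta(x,y)=s\,\omega(s)$, where $s=|x-y|$. By (2), $\omega$ is bounded below on $[0,{\rm diam}\,\mathcal A]$, uniformly in $\eta$. Writing $(\psi_y-\psi_x)/s$ as an average of derivatives shows that $\omega$ is $O(\eta^{-2})$-Lipschitz.

The ratios $d_\eta(x_{k+j},y_{k+j})/\sqrt{E_k}$, $0\le j<n$, are at most $\sqrt n$. The factor $\kappa$ in (8) cancels from them, so they vary by $O(n^{3/2}\eta^{-2}t)$ on a class.

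For smooth $g$,
$$\frac{g(y)-g(x)}{d_\eta(x,y)}=\frac1{\omega(s)}\int_0^1Dg(x+\tau se)e\,d\tau .$$
As a function of the chord, this has supremum and Lipschitz norms $O(\eta^{-2}\|g\|_{C^2})$, where the $C^2$ norm is taken on a fixed ball containing $\mathcal A$. Sobolev's and Markov's inequalities give $\max_j\|G_j\|_{C^2}\le n^2\eta^{-N-3}$ with probability $1-O(1/n)$.

Each $\xi_k$ is a sum of at most $n+1$ products of these two kinds of quotient, with bounded coefficients. It therefore varies by $O(n^5\eta^{-N-7}t)=o(1)$. ∎

Exchanging the order of summation gives
$$\|F(x)-F(y)\|^2=\sum_{i\ge0}d(x_i,y_i)^2\,\Xi_i,\qquad\Xi_i=\frac1n\sum_{\substack{i-n<k\le i\\0\le k<M}}|\xi_k|^2.\tag{9}$$
Call a pair *$(a_-,a_+)$-balanced* if the average of $|\xi_k|^2$ over every $n$ consecutive indices in $[0,2n)$ lies in $[a_-,a_+]$.

Suppose $M=Ln$ and $(x_{jn},y_{jn})$ is balanced for $0\le j\le L-2$. Then every average over $n$ consecutive indices in $[0,M)$ lies in $[a_-,a_+]$. Each incomplete window in (9) is contained in a complete one, so
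$$a_-D_{[n,M)}^2\le\|F(x)-F(y)\|^2\le a_+D_{[0,M+n)}^2.\tag{10}$$

### C. Proof of Theorem II.1

**Lemma A.4.** *Let $H$ be $H_{\rm top}$ or $H_\mu>0$, and let $0<a_-<1<a_+$ satisfy $J(a_\pm)>24H/m$. There are sets $Y_n$, equal to $\mathcal A$ in the first case and of measure tending to one in the second, with the following property. Let $\beta$ be sufficiently small and $\eta\in[e^{-\beta n},1]$. With probability tending to one, every pair of distinct points of $Y_n$ with no short returns before time $3n$ is $(a_-,a_+)$-balanced for $h_{\rm rand}$.*

*Proof.* Fix a pair with no short returns and an interval $I\subset[0,2n)$ of length $n$. The vectors $\xi_k$, $k\in I$, have the form in Lemma A.1, with
$$c^\top\Sigma c=\frac1n\sum_{j<n}\Big\|\sum_{k\in I}\frac{c_k}{\sqrt{E_k}}(\psi_{x_{k+j}}-\psi_{y_{k+j}})\Big\|_{L^2}^2 .$$
For fixed $j$, the functions $\psi_{x_{k+j}}$ have disjoint supports, and so do the functions $\psi_{y_{k+j}}$. At most two terms of the inner sum are therefore nonzero at any point. By Cauchy–Schwarz,
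$$c^\top\Sigma c\le\frac2n\sum_{k\in I}\frac{c_k^2}{E_k}\sum_{j<n}d_\eta(x_{k+j},y_{k+j})^2=2|c|^2.\tag{11}$$

Choose $a'_\pm$ slightly closer to 1 than $a_\pm$, and $\gamma>0$, so that $mJ(a'_\pm)/4>6H+8\gamma$. Take $\varepsilon$ from Lemma A.2, and take $Y_n$ from (Cov) with $\ell=3n$. Pairs in $Y_n$ fall into at most $e^{(6H+7\gamma)n}$ classes.

From each class containing a pair with no short returns, choose one such pair. By Lemma A.1 with $B=2$, all these representatives are $(a'_-,a'_+)$-balanced, except with probability at most $2(n+1)e^{-\gamma n}$. Lemma A.3 transfers the bounds, with $a_\pm$ in place of $a'_\pm$, to the rest of each class. ∎

We have $J(1\pm\delta)\ge(1-\log2)\delta^2>0.3\,\delta^2\ge24H/m$. Part (a) now follows from Lemma A.4 and (10).

For part (b), we need a weak form of the Ornstein–Weiss relation between entropy and return times [24].

**Lemma A.5.** *Let $H=H_\mu>0$, and fix $\beta,L>0$. The set of $x$ with $|x_i-x_j|\le e^{-\beta n}$ for some $0\le i<j\le Ln$ has measure tending to zero.*

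*Proof.* Let $\Lambda>1$ be a Lipschitz constant of $T$ on $\mathcal A$, and put $w=\lfloor\beta n/(4\log\Lambda)\rfloor$. Define
$$Q_p=\{x:|x_{k+p}-x_k|\le e^{-\beta n/2}\text{ for }0\le k<w\}.$$
If $|x_i-x_{i+p}|\le e^{-\beta n}$, then $x_{i'}\in Q_p$, where $i'$ is the first multiple of $w$ with $i'\ge i$. There are $O(1)$ possible values of $i'$. By invariance, it suffices to show that $\mu(\bigcup_{1\le p\le Ln}Q_p)\to0$.

Choose $\gamma>0$ with $\gamma(2Ln+w)\le wH/2$ for large $n$. By (BK), there are $\varepsilon>0$, a set $G$ of measure arbitrarily close to one, and a constant $C$ such that, for all $x\in G$ and $\ell\ge1$,
$$\mu(U_\ell(x,\varepsilon))\ge C^{-1}e^{-\ell(H+\gamma)},\qquad\mu(U_\ell(x,3\varepsilon))\le Ce^{-\ell(H-\gamma)}.$$
Thus $G\cap Q_p$ is covered by at most $Ce^{p(H+\gamma)}$ sets $U_p(x,2\varepsilon)$ with $x\in G\cap Q_p$.

Points of $Q_p$ satisfy $|x_i-x_{i\bmod p}|\le we^{-\beta n/2}$ for $0\le i<p+w$. For large $n$, this gives $U_p(x,2\varepsilon)\cap Q_p\subset U_{p+w}(x,3\varepsilon)$. Hence
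$$\mu(G\cap Q_p)\le C^2e^{-wH+\gamma(2p+w)}\le C^2e^{-wH/2}.$$
Summing over $p$ finishes the proof. ∎

In part (b), $e^{-\beta n}\le\eta\le e^{-\beta n/2}$ for small $\eta$. Let $X_\eta$ consist of the states with no short returns before time $M+n$ and with $x_{jn}\in Y_n$ for $0\le j\le L-2$. Its measure tends to one by Lemma A.5. Lemma A.4 and (10) give (4). ∎

### D. Proof of Theorem II.2

Write $H=H_\mu$.

**Upper bound.** We add a coarse symbolic code to the random filter. The code separates pairs with very different symbol sequences, which leaves the filter few competitors to separate from each state.

Let $\nu=\lfloor e^R\rfloor+1$. By (K), there is a measurable $f_0:\mathcal A\to\{0,\dots,\nu-1\}^m$ whose level sets form a generating partition $\mathcal Q$. Choose a smooth $f:\mathbb R^N\to[0,\nu]^m$ with $\int|f-f_0|^2d\mu<1/2$. Set
$$h=m^{-1/2}f+h_{\rm rand},\qquad n=\lceil\beta^{-1}\log(1/\eta)\rceil,$$
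with $\beta$ small enough for the uses of Lemmas A.3 and A.4 below.

Take $\varepsilon$ from Lemma A.2 with $\gamma=1$, and a finite partition $\mathcal P$ of diameter at most $\varepsilon$. Both $\mathcal Q$ and $\mathcal P\vee\mathcal Q$ have entropy rate $H$. Use a superscript $3n$ for the refinement of a partition over the times $[0,3n)$. Let $Y$ consist of the states $x$ such that:

1. $x$ lies in the set given by Lemma A.4 for $a_+=48R+4$ and some admissible $a_-$;
2. $|x_i-x_j|\ge\eta$ for all $0\le i<j<4n$;
3. $\mu(\mathcal Q^{3n}(x))\le e^{-3nH+n/2}$ and $\mu((\mathcal P\vee\mathcal Q)^{3n}(x))\ge e^{-3nH-n/2}$;
4. $\sum_{k<3n}|f(x_k)-f_0(x_k)|^2\le3n$.

Then $\mu(Y)\to1$ as $\eta\to0$.

The atoms of $(\mathcal P\vee\mathcal Q)^{3n}$ cut $Y$ into $3n$-cells of size $\varepsilon$. Each cell has a *name* $(f_0(x_k))_{k<3n}\in\mathbb Z^{3nm}$. By item 3, at most $e^n$ cells share a name. Call two cells *neighbors* if their names are within distance $7\sqrt{3nm}$.

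A ball of radius $7\sqrt D$ in $\mathbb R^D$ contains at most $32^D$ integer points, by comparison with the volume of a ball of radius $7.5\sqrt D$. So the pairs with $x$ in a given cell and $y$ in a neighboring cell fall into at most $32^{3nm}e^{2n}\le e^{13nm}$ classes. Choose a representative of each class.

Fix the absolute constant $a\in(0,1)$ with $J(a)=56$. Call a cell *good* if, for each of its representatives, the average of $|\xi_k|^2$ over every $n$ consecutive indices in $[0,2n)$ is at least $a$. The term $m^{-1/2}f$ shifts each $\xi_k$ deterministically. By (11) and Lemma A.1, a given cell fails to be good with probability at most $(n+1)e^{-nm}$.

For $x\in Y$, item 2 makes the vectors $\sqrt m\,h_{\rm rand}(x_k)$, $k<3n$, independent standard Gaussians. Together with item 4, this shows that
$$\Big(\sum_{k<3n}|\sqrt m\,h(x_k)-f_0(x_k)|^2\Big)^{1/2}\le3\sqrt{3nm}\tag{12}$$
with probability tending to one, uniformly in $x\in Y$.

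Let $Y'$ consist of the points that lie in good cells and satisfy (12). By Fubini's theorem, $\mathbb E\mu(Y')\to1$. We can therefore fix realizations for which $\mu(Y')\to1$, the conclusion of Lemma A.3 holds for $h$, and that of Lemma A.4 holds for $h_{\rm rand}$.

Fix $L\ge3$, put $M=Ln$, and let
$$X=\{x:x_{jn}\in Y'\text{ for }0\le j\le L-2\}.$$
Then $\mu(X)\to1$. Take distinct $x,y\in X$.

Since $f$ is fixed, (2) gives $m^{-1/2}|f(x')-f(y')|\le\nu\,d_\eta(x',y')$ for all $x',y'\in\mathcal A$ once $\eta$ is small. Applying (10) to $h_{\rm rand}$ yields
$$\|F(x)-F(y)\|\le\big(\nu+\sqrt{48R+4}\big)D_{[0,M+n)}\le Ce^RD_{[0,M+n)}.$$

For the other inequality, consider $I_j=[(j+1)n,(j+2)n)$ for $0\le j\le L-3$. If the cells of $x_{jn}$ and $y_{jn}$ are neighbors, then Lemma A.3 gives $\Xi_i\ge a/2$ for all $i\in I_j$. If they are not neighbors, (12) and the triangle inequality give
$$\sum_{jn\le k<(j+3)n}|h(x_k)-h(y_k)|^2\ge3n\ge D_{I_j}^2 .$$
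Sum over $j$, using (9) for the intervals of the first kind. Each output is counted at most three times by intervals of the second kind. We obtain
$$D_{[n,M-n)}^2\le(2/a+3)\|F(x)-F(y)\|^2.$$
The margin is $n=M/L$ and $L$ is arbitrary, so $K_{\rm fine}\le Ce^R$.

**Lower bounds.** These follow from a packing argument of the kind used in coding theory.

**Lemma A.6.** *For $0<\alpha<1$ and $\gamma>0$ there is $\eta_0>0$ with the following property. For all large $\ell$, every set of measure at least $1/2$ contains at least $e^{(\alpha H-\gamma)\ell}$ points, any two of which satisfy $|x_k-y_k|\ge\eta_0$ for at least $(1-\alpha)\ell$ indices $k\in[0,\ell)$.*

*Proof.* Take a small $\gamma'>0$, and $\varepsilon$ from (BK) for $\gamma'$. By (Cov), for large $w$ we can partition $\mathcal A$ into measurable $w$-cells of size $\varepsilon$ of two kinds. There are at most $e^{(H+\gamma')w}$ *common* cells. There are at most $e^{(H_{\rm top}+1)w}$ *rare* cells, of total measure at most $\gamma'$. Fix such a $w$ with $3^{1/w}\le e^{\gamma'}$. Choose $\eta_0$ so that $|x-y|<\eta_0$ implies $|x_k-y_k|\le\varepsilon/2$ for $|k|\le w$.

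Cover $[0,\ell)$ by $\lceil\ell/w\rceil$ consecutive blocks of length $w$. By Markov's inequality and (BK), the given set has a subset $X'$ of measure at least $1/4$ whose points $y$ have two properties. They start at most a fraction $10\gamma'$ of the blocks in rare cells, and $\mu(U_\ell(y,\varepsilon))\le e^{-(H-\gamma')\ell}$.

Fix $x$, and consider the $y\in X'$ with $|x_k-y_k|<\eta_0$ at more than $\alpha\ell$ indices. Such a $y$ stays within $\varepsilon/2$ of $x$ throughout at least $\alpha\ell/w$ blocks. Describe $y$ by marking these blocks and naming its cell on each remaining block. There are at most $e^{((1-\alpha)H+O(\gamma'))\ell}$ descriptions.

Points with the same description lie in a single set $U_\ell(y,\varepsilon)$ with $y\in X'$. The points under consideration therefore have total measure at most $e^{-(\alpha H-O(\gamma'))\ell}$. Choosing points of $X'$ greedily proves the lemma, if $\gamma'$ is small enough. ∎

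Let $K$ have the property in the definition of $K_{\rm fine}$. Fix $\alpha$ and $\gamma<\alpha H$. Take $\varepsilon$ small in that definition, and then take $\eta<\eta_0$ small. The length $\ell=M-2b$ is large because $M\ge1/\varepsilon$.

Apply Lemma A.6 to $T^bX$. By (1), we obtain at least $e^{(\alpha H-\gamma)\ell}$ points of $\mathbb R^{mM}$ with mutual distances between $\lambda\sqrt{2(1-\alpha)\ell}$ and $K\lambda\sqrt{2(M+2b)}$. The ratio of these two numbers is at most
$$K'=K\sqrt{\frac{1+2\varepsilon}{(1-2\varepsilon)(1-\alpha)}}.$$
Comparing volumes bounds the number of points by $(3K')^{mM}$. Letting $\varepsilon\to0$ and then $\gamma\to0$ gives
$$K\ge\tfrac13\sqrt{1-\alpha}\,e^{\alpha R}.$$
The choice $\alpha=R/(1+R)$ proves the lower bound in (5).

If $K<1+\delta$ with $\delta$ small, take $\alpha=\delta$. Then $K'\le1+3\delta$ for small $\varepsilon$. By (Al), $m\ge c\,\delta H/(\delta^2\log(1/\delta))$, which is the last assertion. ∎

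Lemma A.6 with $\alpha$ close to 1, together with (Cov), also shows that $H_\mu(\theta)\uparrow H_\mu$ as $\theta\to0$.

### E. Proofs of Theorem II.3 and Corollary II.1

**Upper bound.** Modify the map $u\mapsto\hat u$ by a radial cutoff on $|u|<1/2$ so that it is smooth. Define
$$\chi(u)=\hat u^{\otimes q},\qquad\bar u=(3,u),\qquad\Psi(u)=\chi(u)\otimes\chi(u)\otimes\bar u .$$
Take $h(x)=m^{-1/2}\Gamma\Psi(u(x))$, where $\Gamma$ is a standard Gaussian matrix with $m$ rows.

Suppose $|u|,|v|\in[1/2,2]$, and put $c=\langle\hat u,\hat v\rangle$. Then
$$|\Psi(u)-\Psi(v)|^2=|u-v|^2+2(1-c^{2q})\langle\bar u,\bar v\rangle,\qquad5\le\langle\bar u,\bar v\rangle\le13 .$$
We have $1-c^{2q}\le q|\hat u-\hat v|^2\le4q|u-v|^2$. Since $q$ is even, we also have $2(1-c^{2q})\ge|\chi(u)-\chi(v)|^2$. Therefore
$$|u-v|^2+5|\chi(u)-\chi(v)|^2\le|\Psi(u)-\Psi(v)|^2\le105\,q\,|u-v|^2.\tag{13}$$

Restrict to states that satisfy (6) and have $|u(x_k)|\in[1/2,2]$ for all $0\le k<2n$. By hypothesis and Birkhoff's theorem, their measure tends to one. For two distinct such states, let
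$$\Delta_k=\Psi(u(x_k))-\Psi(u(y_k)).$$
With $u=u(x_k)$, $v=u(y_k)$, $\chi=\chi(u)$ and $\chi'=\chi(v)$,
$$\Delta_k=\chi\otimes\chi\otimes(\bar u-\bar v)+\chi\otimes(\chi-\chi')\otimes\bar v+(\chi-\chi')\otimes\chi'\otimes\bar v .$$

Divide by $|\Delta_k|$. By (13), each of the three terms is the tensor product of $\chi$ or $\chi'$ with a vector of norm at most $1$, $2$ and $2$, respectively. As $k$ ranges over $[0,2n)$, (6) bounds the absolute row sums of their Gram matrices by $B$, $4B$ and $4B$. The Gram matrix of the vectors $\Delta_k/|\Delta_k|$ thus has norm at most $(1+2+2)^2B=25B$.

So Lemma A.1 applies, with $25B$ in place of $B$, to $\zeta_k=(h(x_k)-h(y_k))/|\Delta_k|$. Since $E_k=|u-v|^2$, (13) also gives
$$|\zeta_k|^2\le|\xi_k|^2\le105\,q\,|\zeta_k|^2.$$

Take $a_-=e^{-2-300BR}$ and $a_+=4+600BR$. Then $mJ(a_\pm)/(50B)>6H_\mu$. Restrict further by (Cov), and choose representatives of the classes as in Lemma A.4. The same union bound shows that, with probability tending to one, all representatives are $(a_-,105qa_+)$-balanced.

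To pass to whole classes, write
$$\xi_k=m^{-1/2}\,\Gamma\int_0^1D\Psi(v+\tau(u-v))\,d\tau\ \frac{u-v}{|u-v|}.$$
On a class, $u$ and $v$ vary by $O(t)$. By (8) and Lemma A.2, the unit vector $(u-v)/|u-v|$ varies by $O(nt)$. The first two derivatives of $\Psi$ are $O(1)$ on the relevant ball, and $\|\Gamma\|\le n^{q+2}$ with probability tending to one. Hence $\xi_k$ varies by $o(1)$ on each class.

All pairs in a set of measure tending to one are therefore $(a_-/2,106qa_+)$-balanced. Applying (10) with $L$ arbitrarily large gives
$$K_{\rm Euc}\le\sqrt{212\,q\,a_+/a_-}\le C\sqrt q\,e^{CBR}.$$

**Lower bound.** Let $K$ have the property in the definition of $K_{\rm Euc}$, and scale $h$ so that $\lambda=1$. For each $k$, the integral of $|x_k-y_k|^2$ over $X\times X$ is $2-O(\varepsilon)$. Integrating the square of (1) and letting $\varepsilon\to0$ gives $K\ge1$.

The second bound comes from a bandwidth argument. Let $X'$ consist of the $x\in X$ with $x_1\in X$ and
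$$D_{[-b,M+b)}(x,x_1)^2\le8\rho^2(M+2b).$$
By Markov's inequality, $\mu(X')\ge1-2\varepsilon-1/8\ge1/2$. For $x\in X'$, applying (1) to the pair $x,x_1$ gives
$$\sum_{k<M}|h(x_{k+1})-h(x_k)|^2\le16K^2\rho^2M.\tag{14}$$

Put $\ell=M-2b$. A maximal $\theta\sqrt\ell$-separated subset of $X'$ for $D_{[b,M-b)}$ has at least $N_\ell(\theta)$ points. Divide their images under $F$ by $\theta\sqrt M/2$. The resulting vectors are 1-separated.

Expand these vectors in the orthonormal discrete cosine basis, with coefficients $z_j\in\mathbb R^m$ for $0\le j<M$. This basis diagonalizes the sum of squared consecutive differences, with eigenvalues $4\sin^2(\pi j/(2M))\ge(2j/M)^2$. So (14) yields
$$\sum_j(j/M)^2|z_j|^2\le\kappa^2,\qquad\kappa=4K\rho/\theta .$$
After a common translation of the constant mode, (1) also gives $|z_0|\le\sigma_0$ for some $\sigma_0\ge1$ independent of $M$.

Keep only the modes $j<\min(M,4\kappa M)$. The discarded part of each vector has norm at most $1/4$, so the retained vectors are $1/2$-separated. They lie in $\sqrt2\,\mathcal E$, where $\mathcal E$ is the ellipsoid with semiaxes $\sigma_0$ and $\sigma_j=\kappa M/j\ge1/4$, each repeated $m$ times. The open balls of radius $1/4$ around them are disjoint and lie in $3\mathcal E$. Hence
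$$N_\ell(\theta)\le\prod_j(12\sigma_j)^m .$$

Let $\varepsilon\to0$, so that $M\to\infty$ and $\ell/M\to1$. With $\omega=\min(1,4\kappa)$, we get
$$\frac{H_\mu(\theta)}m\le\int_0^\omega\log\frac{12\kappa}\tau\,d\tau=\omega\log\frac{12e\kappa}\omega\le\log(1+33\kappa).$$
For $\kappa\ge1/4$, the last step uses $12e<33$. For $\kappa\le1/4$, it follows from concavity of the logarithm and $3e<1+33/4$. Rearranging proves the theorem. ∎

**Proof of the corollary.** The function $\langle u(x_k),u(x_l)\rangle$ has mean $r(l-k)$, and its squared Lipschitz constants sum to $O(1/n)$. By concentration, on a set of measure tending to one, all $4n^2$ of these functions lie within $n^{-1/3}$ of their means. The case $k=l$ gives $|u(x_k)|=1+o(1)$. By Minkowski's inequality, the $q$th root of the sum in (6) is at most
$$(1+o(1))\big(\|r\|_{\ell^q(\mathbb Z)}+(2n)^{1/q}n^{-1/3}\big).$$
For $q\ge4$, this proves the first assertion.

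The lower bound in (7) is Theorem II.3 with $\theta=c_1$. For the upper bound, the assumption on $r$ gives
$$\sum_pr(p)^q\le\sum_p\frac1{1+qc_1\rho^2p^2}\le1+\frac\pi{\rho\sqrt{c_1q}}.$$
Let $q$ be the least even integer with $q\ge4+(R/\rho)^2$, and let $B=2+\pi/(\rho\sqrt{c_1q})$. Then $BR\le2R+\pi/\sqrt{c_1}$, so $K_{\rm Euc}\le C(1+R/\rho)e^{CR}$. Since $\rho\le2$, this implies (7) after enlarging $C$. ∎

## References

[1] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Math.*, vol. 898, 1981.

[2] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[3] M. Casdagli, S. Eubank, J. D. Farmer, and J. Gibson, "State space reconstruction in the presence of noise," *Physica D*, vol. 51, 1991.

[4] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[5] R. G. Baraniuk and M. B. Wakin, "Random projections of smooth manifolds," *Found. Comput. Math.*, vol. 9, 2009.

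[6] H. L. Yap and C. J. Rozell, "Stable Takens' embeddings for linear dynamical systems," arXiv:1010.5938.

[7] H. L. Yap, A. Eftekhari, M. B. Wakin, and C. J. Rozell, "A first analysis of the stability of Takens' embedding," arXiv:1406.3831.

[8] A. Eftekhari, H. L. Yap, M. B. Wakin, and C. J. Rozell, "Stabilizing embedology: Geometry-preserving delay-coordinate maps," *Phys. Rev. E*, vol. 97, 2018.

[9] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[10] F. Ng and J. N. Kutz, "Stable Takens' embedding theorem for non-uniformly-sampled linear systems," arXiv:2608.14001.

[11] M. Topel, "Kolmogorov–Sinai entropies identify optimal observables for prediction and dynamics reconstruction in chaotic systems," arXiv:2604.27412.

[12] R. M. Gray and D. S. Ornstein, "Sliding-block joint source/noisy-channel coding theorems," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

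[13] J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk, "Random filters for compressive sampling and reconstruction," *Proc. ICASSP*, 2006.

[14] J.-R. Chazottes and S. Gouëzel, "Optimal concentration inequalities for dynamical systems," *Comm. Math. Phys.*, vol. 316, 2012.

[15] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[16] M. Gromov, "Entropy, homology and semialgebraic geometry," *Astérisque*, vol. 145–146, 1987.

[17] J. Buzzi, "Intrinsic ergodicity of smooth interval maps," *Israel J. Math.*, vol. 100, 1997.

[18] M. Brin and A. Katok, "On local entropy," *Lecture Notes in Math.*, vol. 1007, 1983.

[19] W. Krieger, "On entropy and generators of measure-preserving transformations," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[20] N. Alon, "Problems and results in extremal combinatorics I," *Discrete Math.*, vol. 273, 2003.

[21] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

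[22] R. Sacksteder and M. Shub, "Entropy on sphere bundles," *Adv. Math.*, vol. 28, 1978.

[23] R. Bowen, "Entropy for group endomorphisms and homogeneous spaces," *Trans. Amer. Math. Soc.*, vol. 153, 1971.

[24] D. S. Ornstein and B. Weiss, "Entropy and data compression schemes," *IEEE Trans. Inf. Theory*, vol. 39, 1993.
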